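\documentclass[12pt]{amsart}
\usepackage{amsfonts,amssymb}

\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}[lem]{Corollary}
\newtheorem{prop}[lem]{Proposition}
\newtheorem{thm}[lem]{Theorem}
\newtheorem{defin}[lem]{Definition}
\newtheorem{Fact}[lem]{Fact}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Inf}{\mathrm{Inf}}
\newcommand{\Pol}{\mathcal{P}}
\newcommand{\YY}{\mathcal{Y}}
\newcommand{\TT}{\mathcal{T}}

\begin{document}

\title[A sharp threshold for influence and independence]{The sharp threshold for the coexistence of influence and independence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Effects with common causes can be independent, and can stay independent when some of the causes are revealed. We determine how many causes can be revealed. For $n$ independent dichotomous causes of bias $r$, there is a sharp threshold at $\theta(r)n$, where $\theta$ is given by an explicit formula. Below the threshold, exponentially many effects can be pairwise independent given any set of causes of that size, although every cause has influence at least $1/3$ on every effect. Above it, the same condition forces the effects to depend on disjoint sets of causes, up to a bounded total error. We have $\theta(1/2)=1/2$, while for biased causes $\theta(r)$ is strictly smaller than the value $2r(1-r)$ suggested by Fourier analysis. The same threshold governs the bit extraction problem for biased coins.
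\end{abstract}

\keywords{Conditional independence, causality, screening off, resilient function, Jacobi matrix}

\maketitle

\section{Introduction}

Much of causal inference rests on the expectation that a common cause leaves a correlation between its effects. The expectation can fail, because the contributions of different causes can cancel. In this paper we find the point at which such cancellation can no longer be sustained.

Formal definitions appear in Section~\ref{sec:setup}, but the question is easily described as a game. Each of $n$ players independently takes action $1$ with probability $r$, and action $0$ otherwise. The actions are the `causes'. Together they fix the probabilities of a number of outcomes, the `effects'. An observer may inspect the actions of any $m$ players, and then looks for a correlation between two outcomes. If every action matters to every outcome, how large can $m$ be while the observer finds nothing?

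The question comes from work of Sober and Steel \cite{SS} on whether an incomplete set of causes can screen off one effect from another. They gave a three-player example with $m=1$. Steel and Taylor \cite{ST} extended it to every $n\geq3$, for $r=1/2$, and studied the space of symmetric examples; Molitor \cite{Mo} completed their analysis of its connectedness. Steel and Taylor also asked whether one can condition on more than one cause, noting that $m=n-1$ is excluded in their model by a result of \cite{SS}. They closed by proposing the study of general $r$.

We treat both matters together. The rules in \cite{ST} depend only on a head count, and such rules cannot even reach $m=2$ (Section~\ref{sec:special}). So we allow arbitrary rules, as in \cite{SS}. Our main result, Theorem~\ref{main}, is that the answer for many effects and non-negligible influences is $(\theta(r)+o(1))n$, with $\theta$ given in Eqn.~(\ref{theta}). Below the threshold, $n$ outcomes can even be \emph{mutually} independent whatever the observer inspects (Section~\ref{sec:below}). Above it, independence has only the obvious explanation: each effect essentially has its own private causes (Section~\ref{sec:above}).

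The closest earlier mathematics concerns fair coins. The bit extraction problem of Chor et al.\ \cite{CG} asks for output bits that remain exactly uniform when any $m$ input bits are fixed. Linear codes give linearly many such bits when $m/n<1/2$ is fixed, and these yield Theorem~\ref{main}(i) for $r=1/2$. Friedman \cite{Fr} proved a bound of Plotkin's type which shows that only boundedly many exist when $m/n>1/2$ is fixed. We use the positivity idea behind such bounds. For biased coins, parities are no longer exactly balanced, and the Fourier expansion points to the wrong constant. We know of no earlier determination of the biased threshold, which we give in Corollary~\ref{extract}.

The two halves of the proof both come from a spectral gap for a single operator on the cube (Section~\ref{sec:operator}). The other ingredients are Sturm's oscillation theorem, the contraction principle for random signs and the Hahn--Banach theorem.

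\section{Formal Setup}\label{sec:setup}

Let $C=(C_1,\ldots,C_n)$ and $E_1,\ldots,E_k$ be random variables with states $0$ and $1$. We call them a \emph{system} if the following hold.
\begin{itemize}
\item[{\bf (A1)}] The causes $C_l$ are independent, and $\PP(C_l=1)=r$.
\item[{\bf (A2)}] Given $C$, the effects $E_i$ are mutually independent.
\end{itemize}
Relabeling the states if necessary, we assume $0<r\leq1/2$, and we set
$$q=1-r,\qquad \kappa=r^2/q^2 .$$
A system is specified by the functions $f_i(x)=\PP(E_i=1\mid C=x)$, which may be any functions from $\Omega=\{0,1\}^n$ to $[0,1]$. We write $\mu$ for the law of $C$, $|x|$ for the number of ones in $x$, and $C_S=(C_l:l\in S)$. For a function $g$ on $\Omega$ we write $\EE_\mu g=\sum_x\mu(x)g(x)$. Asymptotic notation refers to $n\to\infty$, with $r$ and the constants below held fixed.

\subsection{Influence and Independence}

\begin{defin}
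The \emph{influence} of $C_l$ on $E_i$ is
$$\Inf_l(E_i)=\EE_\mu\big(f_i(x^{l\to1})-f_i(x^{l\to0})\big)^2,$$
where $x^{l\to a}$ is $x$ with its $l$th coordinate set to $a$. A system has \emph{depth $m$} if any two effects are independent given $C_S$, for every $S\subseteq[n]$ with $|S|\leq m$.
\end{defin}

Influences lie in $[0,1]$. Condition $(I_2)$ of \cite{ST} says that they are all positive, and the games studied there have depth $1$.

Let $\Pol_m$ be the space of polynomial functions on $\Omega$ of degree at most $m$. A function $g$ is \emph{$m$-resilient} if $\EE_\mu[gQ]=0$ for all $Q\in\Pol_m$. Equivalently, $\EE[g(C)\mid C_S]=0$ whenever $|S|\leq m$.

\subsection{The threshold}
Set $\theta(1/2)=1/2$, and for $r<1/2$ set
\begin{equation}\label{theta}
\theta(r)=\min_{r<s\leq q}\left\{s+\frac{r}{1-2r}\left(\sqrt{\frac{r(1-s)(q-s)}{s-r}}-q\right)^{2}\right\}.
\end{equation}

\begin{thm}\label{main}
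Fix $r$ and $\alpha\in(0,1)$. There are constants $c,\eta,K>0$ such that the following hold for all large $n$.
\begin{itemize}
\item[(i)] If $\alpha<\theta(r)$, there is a system of depth $\alpha n$ with $\lfloor e^{cn}\rfloor$ effects in which every influence is at least $1/3$.
\item[(ii)] If $\alpha<\theta(r)$, there is a system with $n$ effects that are mutually independent given any set of at most $\alpha n$ causes, and in which every influence is at least $\eta$.
\item[(iii)] If $\alpha>\theta(r)$, then every system of depth $\alpha n$ with $k\leq e^{cn}$ effects admits pairwise disjoint sets $B_1,\ldots,B_k\subseteq[n]$, possibly empty, with
$$\sum_{i=1}^k\EE\big(f_i(C)-\PP(E_i=1\mid C_{B_i})\big)^2\leq K.$$
Moreover, $\sum_{i=1}^k\Inf_l(E_i)\leq K$ for every cause $C_l$.
\end{itemize}
\end{thm}

Thus in a game with one outcome for each player, the largest possible total influence of a player falls from order $n$ to order $1$ at the threshold.

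A random function on $\Omega$ has its Fourier weight, with respect to $\mu$, near degree $2rqn$. This makes $2rq$ the natural guess for the threshold. However, $r<\theta(r)<2rq$ for every $r<1/2$ (Lemma~\ref{calculus}). Some rounded values follow.
\begin{center}
\begin{tabular}{c|cccccc}
$r$ & small & $1/10$ & $1/4$ & $1/3$ & $2/5$ & $1/2$\\ \hline
$\theta(r)$ & $1.67\,r$ & $0.156$ & $0.346$ & $0.426$ & $0.471$ & $0.5$\\
$2rq$ & $2r$ & $0.180$ & $0.375$ & $0.444$ & $0.480$ & $0.5$
\end{tabular}
\end{center}
The guess overlooks the fact that probabilities must lie in $[0,1]$ even at very unlikely states of the causes.

\section{Some special systems}\label{sec:special}

Two simple cases explain the form of Theorem~\ref{main}. The first shows why we go beyond the rules of \cite{ST}.

\begin{prop}
Let $k=n\geq4$. Suppose that $f_i(x)$ is a function, the same for all $i$, of $x_i$ and the number of causes in state $x_i$. If the system has depth $2$, then $f_i$ depends only on $x_i$.
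\end{prop}

\begin{proof}
Given $C_1=C_2=0$ we have $f_1=f_2$, so the conditional covariance of $E_1$ and $E_2$ is the conditional variance of $f_1$. Hence $f_1$ is constant on this event, and likewise on $C_1=C_2=1$. It follows that
$$f_i=a+b(1-x_i)+c_0{\bf 1}[x_i\text{ is the only }0]+c_1{\bf 1}[x_i\text{ is the only }1].$$
Given $C_3=1$, the covariance of $E_1$ and $E_2$ is $-c_0p(2bq+c_0p)$ with $p=qr^{n-2}$. Given $C_3=C_4=1$, it is the same expression with $p=qr^{n-3}$. Both vanish, so $c_0=0$. Exchanging the states gives $c_1=0$.
\end{proof}

The second shows why the size of the influences matters. Let $d=\lceil\log_2k\rceil<n$, choose distinct $z_1,\ldots,z_k\in\{0,1\}^d$, and set $f_i=(1+g_i)/2$, where
$$g_i(x)={\bf 1}[(x_1,\ldots,x_d)=z_i]\prod_{l>d}\frac{x_l-r}{q}.$$
Each $g_i$ is $(n-d-1)$-resilient, and $g_ig_j=0$ for $i\neq j$. So the system has depth $n-d-1$, and all its influences are positive. When $r=1/2$ the influences of a cause have sum at least $1/4$, so $K$ cannot be replaced by $o(1)$ in Theorem~\ref{main}(iii).

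\section{The operator $H$}\label{sec:operator}

Throughout this section $m=\lfloor\alpha n\rfloor$ and $w=|x|$. To make use of the boundedness of probabilities, we give every layer $\{x:|x|=w\}$ the same weight, however unlikely it is. Thus we set
$$\langle g,h\rangle=\sum_{x\in\Omega}\binom{n}{|x|}^{-1}g(x)h(x),\qquad \beta(w)=\binom nw r^wq^{n-w},$$
and write $\|\cdot\|$ for the associated norm. Since $\EE_\mu[gQ]=\langle g,\beta Q\rangle$, a function is $m$-resilient exactly when it is orthogonal to
$$V=\{\beta Q:Q\in\Pol_m\}.$$

Write $y\succ x$ if $y$ is obtained from $x$ by changing one $0$ to a $1$. Define
\begin{align*}
(Ah)(x)&=\frac rq\bigg((w+1)\sum_{y\succ x}h(y)+(n-w+1)\sum_{y\prec x}h(y)\bigg),\\
\Delta(w)&=-\kappa(n-w)^2-w^2+(1-\kappa)mw,
\end{align*}
and let $H=A+\Delta$, where $\Delta$ acts by multiplication. The operator $A$ has non-negative entries. It is self-adjoint because $\binom n{w+1}(w+1)=\binom nw(n-w)$. For $n\geq3$ its row sums are at most $n^2$, so $\|A\|\leq n^2$. Also $|\Delta|\leq n^2$.

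The point of this choice is that $H$ preserves $V$, as we show next. Its one-variable pieces are difference operators of Heun type. Such operators, and their invariant spaces of polynomials, are studied by Vinet and Zhedanov \cite{VZ}.

\subsection{Reduction to tridiagonal matrices}
We use two classical facts. The first is the harmonic decomposition of the cube (see \cite{Fi,Sr}).

\begin{Fact}\label{harmonic}
For $0\leq j\leq n/2$ there is a set $\YY_j$ of $\binom nj-\binom n{j-1}$ multilinear polynomials $Y$, homogeneous of degree $j$ and satisfying $\sum_l\partial_lY=0$, with the following properties. Distinct members of $\bigcup_j\YY_j$ are orthogonal on every layer. A member of $\YY_j$ is not identically zero on layer $w$ exactly when $w\in I_j=\{j,\ldots,n-j\}$. Every function on $\Omega$ is uniquely of the form $\sum_j\sum_{Y\in\YY_j}Y(x)g_Y(|x|)$ with $g_Y:I_j\to\RR$. It lies in $\Pol_m$ if and only if each $g_Y$ is a polynomial of degree at most $m-j$ (zero if $j>m$).
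\end{Fact}

The second is the discrete oscillation theorem \cite[Chapter II]{GK}.

\begin{Fact}\label{sturm}
A real tridiagonal matrix whose entries next to the diagonal are positive has real, simple eigenvalues. An eigenvector for the $i$th largest has exactly $i-1$ changes of sign.
\end{Fact}

For $Y\in\YY_j$, the identities $\sum_l\partial_lY=0$ and $\sum_lx_l\partial_lY=jY$ give
$$\sum_{y\succ x}Y(y)=(n-j-w)Y(x),\qquad\sum_{y\prec x}Y(y)=(w-j)Y(x).$$
Since $\beta(w+1)/\beta(w)=r(n-w)/(q(w+1))$, we obtain $H(\beta Yg)=\beta Y\,L_jg$, where
\begin{equation}\label{Lj}
\begin{split}
(L_jg)(w)={}&\kappa(n-w)(n-j-w)g(w+1)\\
&+w(w-j)g(w-1)+\Delta(w)g(w).
\end{split}
\end{equation}
The polynomials $p_s(w)=\binom{w-j}{s-j}$, for $s\in I_j$, form a basis of the functions on $I_j$. With $p_{j-1}=0$, a computation given in the Appendix shows that
\begin{equation}\label{three}
\begin{split}
L_jp_s={}&\kappa(n-s+1)(n-j-s+1)p_{s-1}+D_sp_s\\
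&+(1-\kappa)(m-s)(s-j+1)p_{s+1},
\end{split}
\end{equation}
where
$$D_s=-\kappa(s-j)(n-j-s+1)-\kappa ns+(1-\kappa)s(m-s).$$
The last coefficient in Eqn.~(\ref{three}) vanishes at $s=m$. Hence $L_j$ preserves the polynomials of degree at most $m-j$, and $H$ preserves $V$.

Let $Y_w$ be the function equal to $Y$ on layer $w$ and to $0$ elsewhere, scaled to have norm $1$. These functions form an orthonormal basis. In this basis $H$ has one block for each $Y$. For $Y\in\YY_j$ the block is the symmetric tridiagonal matrix $J_j$, indexed by $I_j$, with diagonal entries $\Delta(w)$ and with $(w,w+1)$ entry
$$a_j(w)=\sqrt{\kappa(n-w)(n-j-w)(w+1)(w+1-j)}.$$
It is conjugate to $L_j$ by a positive diagonal matrix. The space $V$ splits in the same way, into one copy of an invariant subspace $V_j\subseteq\RR^{I_j}$ for each $Y\in\YY_j$.

\subsection{The spectral gap}
Uniformly in $w$, we have $\Delta(w)=n^2(d(w/n)+o(1))$, where
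$$d(\tau)=-\kappa(1-\tau)^2-\tau^2+(1-\kappa)\alpha\tau .$$
For $0\leq\tau\leq\sigma\leq\alpha<1/2$, set
\begin{multline*}
\psi(\sigma,\tau)=-\kappa(\sigma-\tau)(1-\sigma-\tau)-\kappa\sigma+(1-\kappa)\sigma(\alpha-\sigma)\\
-2\sqrt{\kappa(1-\kappa)(1-\sigma)(\alpha-\sigma)(\sigma-\tau)(1-\sigma-\tau)}.
\end{multline*}
This is non-decreasing in $\tau$, since $(\sigma-\tau)(1-\sigma-\tau)=\sigma(1-\sigma)-\tau(1-\tau)$. The formula for $\theta$ comes from comparing $\psi$ with $d$.

\begin{lem}\label{calculus}
Let $r<1/2$. Then $r<\theta(r)<2rq<1/2$, and the following hold.
\begin{itemize}
\item[(i)] If $r\leq\tau\leq\sigma\leq\alpha<\theta(r)$, then $\psi(\sigma,\tau)>d(\tau)\geq d(1-\tau)$.
\item[(ii)] If $\alpha>\theta(r)$ is close enough to $\theta(r)$, then $\psi(\sigma,r)<d(r)$ for some $\sigma\in(r,\alpha)$.
\end{itemize}
\end{lem}

\begin{proof}
Let $b(s)=\sqrt{\kappa(1-s)(q-s)/(s-r)}$, which decreases from $\infty$ to $0$ on $(r,q]$. As $1-\kappa=(1-2r)/q^2$, Eqn.~(\ref{theta}) reads
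\begin{equation}\label{theta2}
\theta(r)=\min_{r<s\leq q}\Big\{s+\frac{(b(s)-\sqrt r)^2}{1-\kappa}\Big\}.
\end{equation}
Define $s_0$ by $b(s_0)=\sqrt r$. The minimum is attained at some $s_*$, and $r<s_*\leq\theta(r)\leq s_0$. Since $b(2rq)^2=r(r^2+q^2)/q<r$, we have $s_0<2rq$. This proves the first claim.

For $r<\sigma\leq\alpha$ we have the identity (see the Appendix)
\begin{equation}\label{identity}
\psi(\sigma,r)-d(r)=(\sigma-r)\Big[\big(b(\sigma)-\sqrt{(1-\kappa)(\alpha-\sigma)}\big)^2-r\Big],
\end{equation}
while $\psi(r,r)-d(r)=\kappa q(q-r)>0$.

In case (i), for $\sigma>r$ we have $b(\sigma)>\sqrt r$, and Eqn.~(\ref{theta2}) gives $\sqrt{(1-\kappa)(\alpha-\sigma)}<b(\sigma)-\sqrt r$. Therefore $\psi(\sigma,\tau)\geq\psi(\sigma,r)>d(r)$. The function $d$ is concave and $d'(r)=(1-\kappa)(\alpha-2rq)<0$, so $d(r)\geq d(\tau)$. Finally, $d(\tau)-d(1-\tau)=(1-\kappa)(1-2\tau)(1-\alpha)\geq0$.

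For (ii), take $\sigma=s_*$. The quantity $b(\sigma)-\sqrt{(1-\kappa)(\alpha-\sigma)}$ equals $\sqrt r$ at $\alpha=\theta(r)$. It therefore lies in $(0,\sqrt r)$ for slightly larger $\alpha$, and then Eqn.~(\ref{identity}) is negative.
\end{proof}

\begin{thm}\label{gap}
In each case below there is $\delta>0$ such that the conclusion holds for all large $n$.
\begin{itemize}
\item[(i)] Suppose $\alpha<\theta(r)$. If $(r-\delta)n\leq j\leq m$, then all eigenvalues of $J_j$ on $V_j$ are at least $\max\{\Delta(j),\Delta(n-j)\}+\delta n^2$.
\item[(ii)] Suppose $\alpha>\theta(r)$ is close enough to $\theta(r)$. If $j\leq(r+\delta)n$, then all eigenvalues of $J_j$ on $V_j^\perp$ are at most $(d(r)-\delta)n^2$.
\end{itemize}
\end{thm}

\begin{proof}
Part (i) is vacuous for small $\delta$ if $\alpha<r$, which covers $r=1/2$. When $r=1/2$ we have $\kappa=1$, and $L_j$ is triangular in the basis $(p_s)$. The eigenvalues on $V_j^\perp$ are then the numbers $D_s\leq-ns$ with $s>m$. As $d(1/2)=-1/2$, this gives (ii).

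Now let $r<1/2$, $r\leq\alpha<1/2$ and $j\leq m$. By Eqn.~(\ref{three}), the restriction of $J_j$ to $V_j$ is similar to the symmetric tridiagonal matrix $M_j$, indexed by $j\leq s\leq m$, with diagonal entries $D_s$ and with $(s,s+1)$ entry
$$c_s=\sqrt{\kappa(1-\kappa)(n-s)(m-s)(s-j+1)(n-j-s)}.$$
Uniformly in $j$ and $s$,
\begin{equation}\label{rows}
D_s-c_{s-1}-c_s=n^2\big(\psi(s/n,j/n)+o(1)\big).
\end{equation}

For (i), Lemma~\ref{calculus}(i) and compactness give $\delta>0$ such that $\psi(\sigma,\tau)\geq\max\{d(\tau),d(1-\tau)\}+2\delta$ whenever $r-\delta\leq\tau\leq\sigma\leq\alpha$. Gershgorin's theorem and Eqn.~(\ref{rows}) give the claim.

For (ii), take $\sigma$ from Lemma~\ref{calculus}(ii). Choose $\delta$ with $r+\delta<\sigma$ and $\psi(\sigma,r+\delta)\leq d(r)-2\delta$. Consider the vector equal to $(-1)^s$ on $\lfloor\sqrt n\rfloor$ consecutive indices starting at $\lceil\sigma n\rceil$, and to zero elsewhere. Its Rayleigh quotient for $M_j$ is $n^2(\psi(\sigma,j/n)+o(1))$. So for $j\leq(r+\delta)n$, the least eigenvalue on $V_j$ is at most $(d(r)-\delta)n^2$.

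The $m-j+1$ eigenvectors of $L_j$ that correspond to $V_j$ are polynomials of degree at most $m-j$, so they change sign at most $m-j$ times. By Fact~\ref{sturm} they belong to the $m-j+1$ largest eigenvalues. Hence every eigenvalue on $V_j^\perp$ is below the least eigenvalue on $V_j$.
\end{proof}

\section{Above the threshold}\label{sec:above}

We first turn conditional independence into resilience. We then play the spectral gap against the non-negativity of the entries of $A$.

\subsection{Private causes}
Expand $f_i=\sum_S\hat f_i(S)\phi_S$ in the $\mu$-orthonormal basis $\phi_S=\prod_{l\in S}(x_l-r)/\sqrt{rq}$. Conditioning on $C_W$ keeps the terms with $S\subseteq W$. We say that $S$ \emph{occurs} in $f_i$ if $\hat f_i(S)\neq0$. The first step of the next proof is related to known transitivity properties of dichotomous variables \cite{GH,SS}.

\begin{lem}\label{private}
In a system of depth $m$ there are disjoint sets $B_1,\ldots,B_k$ with the following property. If $g_i=f_i-\EE[f_i\mid C_{B_i}]$, then $g_ig_j$ is $(m-|B_i|-|B_j|)$-resilient for all $i\neq j$.
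\end{lem}

\begin{proof}
Let $i\neq j$. We claim that if $S$ occurs in $f_i$, $S'$ occurs in $f_j$ and $|S\cup S'|\leq m$, then $S\cap S'=\emptyset$.

Put $W=S\cup S'$. Let $F_i$, $F_j$ and $F_{ij}$ be the multilinear polynomials in $(x_l:l\in W)$ that represent the conditional expectations of $f_i$, $f_j$ and $f_if_j$ given $C_W$. Substituting $x_l=r$ averages over $C_l$. Thus each value of $F_{ij}-F_iF_j$ on $\{0,r,1\}^W$ is a covariance of $E_i$ and $E_j$ given a subset of the causes in $W$, and so is zero. This polynomial has degree at most $2$ in each variable, so it vanishes identically, and $F_iF_j$ is multilinear. An index $l\in S\cap S'$ would give $F_iF_j$ degree $2$ in $x_l$. This proves the claim.

Let $B_i$ be the union of the sets of size at most $m/2$ that occur in $f_i$. By the claim, the $B_i$ are disjoint. Every set occurring in $g_i$ occurs in $f_i$ and has size greater than $m/2$.

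Let $W\supseteq B_i\cup B_j$ with $|W|\leq m$. Any two subsets of $W$ of size greater than $m/2$ meet. So, by the claim, one of $\EE[g_i\mid C_W]$ and $\EE[g_j\mid C_W]$ is identically zero. Given $C_W$, the covariance of $g_i$ and $g_j$ equals that of $f_i$ and $f_j$, which is zero. Hence $\EE[g_ig_j\mid C_W]=0$. Every set of size at most $m-|B_i|-|B_j|$ lies in such a $W$.
\end{proof}

\subsection{A negative quadratic form}

\begin{lem}\label{negative}
Let $\alpha>\theta(r)$. There are $\delta_1,c_1>0$ and, for large $n$, a function $\Lambda:\Omega\to(0,1]$ with
\begin{equation}\label{Lambda}
\|\Lambda\|^2=O(\sqrt n),\qquad \beta\leq O(n^{-1/2})\Lambda^2,
\end{equation}
such that every $\alpha n$-resilient $g:\Omega\to[-1,1]$ satisfies
$$n^{-2}\langle\Lambda g,A(\Lambda g)\rangle\leq-\delta_1\|\Lambda g\|^2+e^{-c_1n}.$$
\end{lem}

\begin{proof}
Choose $\alpha_0\in(\theta(r),\alpha)$ to which Theorem~\ref{gap}(ii) applies, and take $H$, $V$, $\Delta$, $d$ and $\delta$ for $\alpha_0$. The operator $A$ does not depend on this choice. Fix $\gamma>0$ with $2\gamma\leq\min\{\alpha-\alpha_0,1-q^2\}$, and set
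$$\Lambda=(1-t^2)^{\lfloor\gamma n\rfloor},\qquad t=|x|/n-r .$$
Since $|t|\leq q$, we have $e^{-nt^2}\leq\Lambda^2\leq e^{-2\lfloor\gamma n\rfloor t^2}$. Summing over the layers gives the first bound in (\ref{Lambda}). The second follows from $\beta\leq O(n^{-1/2})e^{-nt^2}$, which holds by Stirling's formula for $|t|\leq r/2$ and by Hoeffding's bound $\beta\leq e^{-2nt^2}$ otherwise.

The polynomial $\Lambda$ has degree at most $(\alpha-\alpha_0)n$, so $h=\Lambda g$ is orthogonal to $V$. Choose $\epsilon\in(0,\delta)$ so that $\Delta\geq(d(r)-\delta/2)n^2$ on the layers with $|t|\leq\epsilon$. Let $h'$ be the part of $h$ on the other layers. Since $|g|\leq1$, the norm $\|h'\|$ is exponentially small.

The blocks of $H$ with $j>(r+\delta)n$ involve only layers with $t>\epsilon$. So the component of $h$ in these blocks has norm at most $\|h'\|$. Applying Theorem~\ref{gap}(ii) to the other blocks, we get the first of the inequalities
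\begin{align*}
n^{-2}\langle h,Hh\rangle&\leq(d(r)-\delta)\|h\|^2+O(\|h'\|^2),\\
n^{-2}\langle h,\Delta h\rangle&\geq(d(r)-\delta/2)\|h\|^2-O(\|h'\|^2).
\end{align*}
The second holds by the choice of $\epsilon$. Subtracting gives the result with $\delta_1=\delta/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}(iii)]
Take $B_i$ and $g_i$ from Lemma~\ref{private}, and note that $|g_i|\leq1$. Fix $\epsilon>0$ with $\alpha-2\epsilon>\theta(r)$. At most $1/\epsilon$ indices have $|B_i|>\epsilon n$. They contribute at most $1/\epsilon$ to $\sum_i\EE_\mu g_i^2$, and we discard them.

Apply Lemma~\ref{negative} with $\alpha-2\epsilon$, and let $c\leq c_1/2$. For the remaining indices, set $h_{ij}=\Lambda g_ig_j$ and $G=\sum_ig_i^2$. For all $x,y\in\Omega$,
$$\sum_{i,j}h_{ij}(x)h_{ij}(y)=\Lambda(x)\Lambda(y)\Big(\sum_ig_i(x)g_i(y)\Big)^2\geq0.$$
Since $A$ has non-negative entries and $\|A\|\leq n^2$, it follows that
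$$0\leq n^{-2}\sum_{i,j}\langle h_{ij},Ah_{ij}\rangle\leq\sum_i\|h_{ii}\|^2-\delta_1\sum_{i\neq j}\|h_{ij}\|^2+k^2e^{-c_1n}.$$
Now $\sum_{i,j}\|h_{ij}\|^2=\|\Lambda G\|^2$, and $\sum_i\|h_{ii}\|^2\leq\langle\Lambda,\Lambda G\rangle$ because $g_i^4\leq g_i^2$. Therefore
$$\delta_1\|\Lambda G\|^2\leq(1+\delta_1)\|\Lambda\|\,\|\Lambda G\|+1.$$
By (\ref{Lambda}), this gives $\|\Lambda G\|^2=O(\sqrt n)$, and then $\EE_\mu G^2=\langle G,\beta G\rangle=O(1)$. Hence $\EE_\mu G=O(1)$, which is the first assertion.

If $l\notin B_i$, then
$$rq\,\Inf_l(E_i)=\sum_{S\ni l}\hat f_i(S)^2\leq\EE_\mu g_i^2.$$
Since $l$ lies in at most one $B_i$, the second assertion follows.
\end{proof}

\section{Below the threshold}\label{sec:below}

Fix $\alpha<\theta(r)$ and $m=\lfloor\alpha n\rfloor$. We start from random effects and alter them on a set of small probability, so that independence holds exactly.

\subsection{Random signs are almost resilient}
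Write $\bar w=\min\{w,n-w\}$. For a constant $\epsilon\in(0,r)$ chosen below, let $X$ be the union of the layers with $\bar w\geq(r-\epsilon)n$. Then $\mu(X)\to1$. Functions on subsets of $X$ are extended by zero to $\Omega$. For $g$ supported on $X$, define the seminorm
$$\|g\|_*=\sup\big\{\EE_\mu[gQ]:\ Q\in\Pol_m,\ \EE_\mu[|Q|{\bf 1}_X]\leq1\big\}.$$
Its use rests on the duality between bounded resilient functions and $L^1$ approximation, as in \cite{DF}.

\begin{lem}\label{signs}
Let $\xi(x)$, for $x\in X$, be independent uniform signs, and let $R=\EE\|\xi\|_*$. If $\epsilon$ is small enough, there is $c_0>0$ such that $R\leq e^{-c_0n}$ for large $n$.
\end{lem}

\begin{proof}
Take $\delta$ from Theorem~\ref{gap}(i). We require $2\epsilon\leq\delta$ and $\alpha+3\epsilon<1/2$. We also take $\epsilon$ so small that, for $w$ within $2\epsilon n$ of an end of $I_j$, the off-diagonal entries in row $w$ of $J_j$ are at most $\delta n^2/6$, and $\Delta(w)$ is within $\delta n^2/2$ of its value at that end. This is possible because these quantities are $O(\sqrt\epsilon\,n^2)$ and $O(\epsilon n^2)$ respectively.

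Let $(r-2\epsilon)n\leq j\leq m$, and let $v\in V_j$ be a unit eigenvector of $J_j$. With $v(j-1)=0$, the eigenvalue equation gives
$$3|v(w)|\leq|v(w-1)|+|v(w+1)|\qquad(j\leq w\leq j+2\epsilon n).$$
By induction, $|v(w+1)|\geq2|v(w)|$ in this range. The same argument applies at the other end of $I_j$. Thus $|v(w)|\leq2^{-\epsilon n}$ when $\bar w\leq j+\epsilon n$. Expanding in eigenvectors, we see that every unit vector $v\in V_j$ satisfies
\begin{equation}\label{decay}
v(w)^2\leq\zeta:=(n+1)4^{-\epsilon n}\qquad\text{when }\bar w\leq j+\epsilon n .
\end{equation}

Let $P$ be the orthogonal projection onto $\{h{\bf 1}_X:h\in V\}$. It has one block for each $Y$, which for $Y\in\YY_j$ is the projection $P_j$ onto the restriction of $V_j$ to the layers of $X$. Suppose that layer $w$ lies in $X$ and $\bar w-\epsilon n\leq j\leq\bar w$. We claim that $P_j(w,w)\leq2\zeta$. If $j>m$ then $P_j=0$. Otherwise Eqn.~(\ref{decay}) applies to $w$ and to all layers outside $X$. Restriction to $X$ therefore keeps at least half of the squared norm of each vector in $V_j$. Since $P_j(w,w)$ is the maximum of $v(w)^2$ over unit vectors in the range of $P_j$, the claim follows.

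For fixed $Y$, the coefficients $\langle\xi,Y_w\rangle$ on the layers of $X$ are independent, with mean $0$ and variance $\binom nw^{-1}$. Summing over these layers,
$$\EE\|P\xi\|^2=\sum_w\binom nw^{-1}\sum_{j\leq\bar w}|\YY_j|P_j(w,w)
\leq\sum_w\bigg(2\zeta+\frac{\binom n{\lfloor\bar w-\epsilon n\rfloor}}{\binom n{\bar w}}\bigg).$$
The ratio of binomial coefficients is exponentially small, uniformly in $\bar w\leq n/2$. So $\EE\|P\xi\|^2\leq e^{-c'n}$ for some $c'>0$.

The projection $P$ commutes with permutations of the coordinates, so $\EE(P\xi)(x)^2$ is constant on each layer. Each layer has total weight $1$, so $\EE(P\xi)(x)^2\leq e^{-c'n}$ for every $x$. Each $(P\xi)(x)$ is a linear combination of independent signs, and the sub-Gaussian maximal inequality gives
$$\EE\max_x|(P\xi)(x)|\leq\sqrt{2\ln(2^{n+1})}\;e^{-c'n/2}.$$
The result follows, since for $Q\in\Pol_m$,
$$\EE_\mu[\xi Q]=\langle P\xi,\beta Q{\bf 1}_X\rangle\leq\max_x|(P\xi)(x)|\cdot\EE_\mu[|Q|{\bf 1}_X].\qedhere$$
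\end{proof}

For a fixed function $a:X\to[-1,1]$, the quantity $\EE\|a\xi\|_*$ is convex in $a$, and equals $R$ when $a$ takes the values $\pm1$. Hence
\begin{equation}\label{convex}
\EE\|a\xi\|_*\leq R .
\end{equation}

\subsection{Exact correction on a sparse set}
The sampling argument in the next lemma is that of Talagrand \cite{Ta}. It uses the contraction principle \cite[Theorem 4.12]{LT}: if the maps $\varphi_x:\RR\to\RR$ are $1$-Lipschitz and vanish at $0$, and $z$ ranges over a bounded subset of $\RR^X$, then
$$\EE\sup_z\Big|\sum_x\xi(x)\varphi_x(z_x)\Big|\leq2\,\EE\sup_z\Big|\sum_x\xi(x)z_x\Big|.$$

\begin{lem}\label{correct}
Let $W$ contain each point of $X$ independently with probability $p$. With probability at least $1-8R/p$, the following holds. For every $h$ on $X$ with $\|h\|_*\leq p/2$, there is $u:W\to[-1,1]$ such that $h+u$ is $m$-resilient.
\end{lem}

\begin{proof}
Let $Q$ range over the polynomials in the definition of $\|\cdot\|_*$. Symmetrization, followed by the contraction principle with $\varphi_x(z)={\bf 1}_W(x)|z|$, gives
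$$\EE\sup_Q\big|\EE_\mu[({\bf 1}_W-p{\bf 1}_X)|Q|]\big|\leq2\,\EE\sup_Q\big|\EE_\mu[\xi{\bf 1}_W|Q|]\big|\leq4R.$$
So with probability at least $1-8R/p$, the supremum on the left is at most $p/2$. In that event, all $Q\in\Pol_m$ and all $h$ with $\|h\|_*\leq p/2$ satisfy
$$|\EE_\mu[hQ]|\leq\frac p2\,\EE_\mu[|Q|{\bf 1}_X]\leq\EE_\mu[|Q|{\bf 1}_W].$$
Thus $Q|_W\mapsto-\EE_\mu[hQ]$ is a well-defined functional of norm at most $1$ on a subspace of $L^1(W,\mu)$. By the Hahn--Banach theorem it equals $Q\mapsto\EE_\mu[uQ]$ for some $u:W\to[-1,1]$.
\end{proof}

\subsection{The construction}
Independence requires many products of our functions to be resilient at once, which is a non-linear condition. We make it triangular by giving each product its own set on which to be corrected.

\begin{thm}\label{build}
Let $c_2=c_0/4$, let $N$ be fixed, and let $n$ be large. Partition $[k]$ into $N$ blocks, let $t\geq1$, and let $\TT$ be the family of non-empty sets of size at most $t$ that lie within one block. Suppose $|\TT|\leq e^{c_2n}$. Then there is a system in which any $t$ effects are independent fair coins given any set of at most $m$ causes, and every influence is at least $1/(3N)$. If $N=1$, the causes determine all the effects outside a set of $\mu$-measure $o(1)$.
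\end{thm}

\begin{proof}
We construct $g_i:\Omega\to[-1,1]$ and set $f_i=(1+g_i)/2$. Write $g_T=\prod_{i\in T}g_i$. By (A2), $\EE[\prod_{i\in T}(2E_i-1)\mid C]=g_T(C)$. The independence claim therefore holds if $g_T$ is $m$-resilient whenever $1\leq|T|\leq t$.

Put $M=|\TT|$ and $p=1/(nM)$. Make the following random choices independently.
\begin{itemize}
\item For each $x\in\Omega$, choose uniform signs $\xi_1(x),\ldots,\xi_k(x)$ and a uniform block. Let $G_i(x)=\xi_i(x)$ if $i$ is in that block, and $G_i(x)=0$ otherwise.
\item Place each $x\in X$ in one cell: in $X_T$ with probability $p$ for each $T\in\TT$, and in $X_0$ with the remaining probability $1-1/n$.
\end{itemize}
Set $g_i=0$ outside $X$, and $g_i=G_i$ on $X_0$. On $X_U$, with $i_0=\min U$, set
$$g_i=\begin{cases}0,& i\notin U;\\ \xi_i,& i\in U\setminus\{i_0\};\\ u_U\prod_{j\in U\setminus\{i_0\}}\xi_j,& i=i_0,\end{cases}$$
where $u_U:X_U\to[-1,1]$ is still to be chosen.

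If $T$ meets two blocks then $g_T=0$ everywhere, so only $T\in\TT$ need be considered. On $X_T$ we have $g_T=u_T$. Let $h_T$ be the part of $g_T$ outside $X_T$. It is supported on $X_0$ and the cells $X_U$ with $U\supsetneq T$. We may therefore choose the functions $u_T$ in order of decreasing $|T|$. If some $u:X_T\to[-1,1]$ makes $h_T+u$ $m$-resilient, let $u_T$ be the one of least norm. Otherwise let $u_T=0$.

We show that the second alternative is unlikely to arise. Fix $T\subsetneq U$. On $X_U$, the function $g_T$ is either $\prod_{i\in T}\xi_i$ or $u_U\prod_{i\in U\setminus T}\xi_i$. Now $u_U$ is determined by the cells and the choices at points outside $X_U$. Given these, $g_T$ on $X_U$ is a fixed function bounded by $1$, multiplied by independent uniform signs. The same is true on $X_0$, given the cells and the chosen blocks. Eqn.~(\ref{convex}) and the triangle inequality yield
$$\EE\|h_T\|_*\leq MR .$$
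Apply Markov's inequality, and Lemma~\ref{correct} with $W=X_T$. The probability that the second alternative arises for some $T$ is at most
$$M\,\frac{2MR+8R}{p}\leq10nM^3R=o(1).$$

It remains to estimate the influences. With $G_i$ in place of $g_i$, the influence of $C_l$ would be a weighted mean of the variables $(G_i(x)-G_i(y))^2/4$ over the edges $xy$ of the cube in direction $l$. These variables are independent, lie in $[0,1]$ and have mean $1/(2N)$. The weights are at most $q^{n-1}$. By Hoeffding's inequality, the weighted mean is below $2/(5N)$ with doubly exponentially small probability. As $k\leq M$, with probability $1-o(1)$ this happens for no pair $(i,l)$.

Finally, $g_i=G_i$ on $X_0$, and $\mu(\Omega\setminus X_0)=o(1)$ with probability $1-o(1)$. The edges in direction $l$ that meet $\Omega\setminus X_0$ have total weight at most $\mu(\Omega\setminus X_0)/r$. So every influence is at least $1/(3N)$. If $N=1$, all the $f_i$ take values in $\{0,1\}$ on $X_0$.
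\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}(i) and (ii)]
For (i), apply Theorem~\ref{build} with $N=1$, $t=2$ and $k=\lfloor e^{c_2n/2}\rfloor$. For (ii), take $k=t=n$ and blocks of size at most $\lceil n/N\rceil$, where $N>(\ln2)/c_2$. Then $|\TT|\leq N2^{\lceil n/N\rceil}\leq e^{c_2n}$ for large $n$.
\end{proof}

The same tools locate the threshold for extracting bits from biased coins, when private randomness is allowed and the yield is measured by the mutual information $I$, in bits.

\begin{cor}\label{extract}
Fix $\alpha\neq\theta(r)$. Consider random variables $Z$ that are uniform on $\{0,1\}^k$ and independent of $C_S$ whenever $|S|\leq\alpha n$. There is $c>0$ such that the following hold. If $\alpha<\theta(r)$, there is such a $Z$ with $k=\lfloor cn\rfloor$ and $I(Z;C)=(1-o(1))k$. If $\alpha>\theta(r)$, every such $Z$ with $k\leq cn$ has $I(Z;C)=O(1)$.
\end{cor}

\begin{proof}
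For the first claim, take $Z=(E_1,\ldots,E_k)$ in Theorem~\ref{build}, with $N=1$ and $t=k$. For the second, fix $z$ and write $2^k\PP(Z=z\mid C=x)=1+h(x)$. The function $2^{-k}h$ is $\alpha n$-resilient and bounded by $1$. Since $1+h\geq0$, Lemma~\ref{negative} gives
\begin{align*}
0&\leq n^{-2}\langle\Lambda(1+h),A(\Lambda(1+h))\rangle\\
&\leq\|\Lambda\|^2+2\|\Lambda\|\|\Lambda h\|-\delta_1\|\Lambda h\|^2+4^ke^{-c_1n}.
\end{align*}
For small $c$, the bounds (\ref{Lambda}) now give $\EE_\mu h^2=O(1)$. The mutual information is the average over $z$ of $\EE_\mu[(1+h)\log_2(1+h)]$, which is at most $\log_2(1+\EE_\mu h^2)$ by Jensen's inequality.
\end{proof}

\section{Concluding comments}

Theorem~\ref{main} leaves open the behavior at $\alpha=\theta(r)$, and in particular the width of the transition. It also does not give the best exponent $c$ in part (i), which is an analogue of the optimal rate of a code.

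It would be interesting to find the threshold for causes with unequal biases, or with more than two states. The operator $H$ relies on the law of the causes depending on the single count $|x|$, and we do not know a replacement for it in those settings.

\section{Appendix}

We give here the two computations deferred from Section~\ref{sec:operator}.

\subsection*{Proof of Eqn.~(\ref{three})}
The polynomials $p_s$ satisfy
\begin{gather*}
p_s(w+1)=p_s(w)+p_{s-1}(w),\\
(w-j)p_s(w-1)=(w-s)p_s(w)=(s-j+1)p_{s+1}(w).
\end{gather*}
The last identity, with $s-1$ in place of $s$, shows that for any number $y$,
\begin{equation}\label{shift}
(y-w)p_{s-1}=(y-s+1)p_{s-1}-(s-j)p_s .
\end{equation}
Substituting in Eqn.~(\ref{Lj}), and using Eqn.~(\ref{shift}) with $y=n-j$, gives
\begin{align*}
L_jp_s&=\kappa(n-w)\big[(n-j-w)p_{s-1}-jp_s\big]+\big((1-\kappa)m-s\big)wp_s\\
&=\kappa(n-w)\big[(n-j-s+1)p_{s-1}-sp_s\big]+\big((1-\kappa)m-s\big)wp_s\\
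&=\kappa(n-j-s+1)(n-w)p_{s-1}-\kappa nsp_s+(1-\kappa)(m-s)wp_s .
\end{align*}
Now use Eqn.~(\ref{shift}) with $y=n$, together with $wp_s=sp_s+(s-j+1)p_{s+1}$.

\subsection*{Proof of Eqn.~(\ref{identity})}
We have $d(r)=-2r^2+(1-\kappa)\alpha r$. The right-hand side of Eqn.~(\ref{identity}) expands to
$$\kappa(1-\sigma)(q-\sigma)+(1-\kappa)(\alpha-\sigma)(\sigma-r)-r(\sigma-r)$$
plus the square-root term of $\psi(\sigma,r)$. Subtracting it from the left-hand side leaves
$$-\kappa q(q-\sigma)-\kappa\sigma-(1-\kappa)r\sigma+r\sigma+r^2=r^2-\kappa q^2+\kappa\sigma(q+r-1)=0 .$$

\begin{thebibliography}{99}

\bibitem{CG} B. Chor, O. Goldreich, J. H{\aa}stad, J. Friedman, S. Rudich and R. Smolensky, \emph{The bit extraction problem or $t$-resilient functions}, Proc. 26th FOCS (1985), 396--407.

\bibitem{DF} D. Dachman-Soled, V. Feldman, L.-Y. Tan, A. Wan and K. Wimmer, \emph{Approximate resilience, monotonicity, and the complexity of agnostic learning}, Proc. SODA (2015); arXiv:1405.5268.

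\bibitem{Fi} Y. Filmus, \emph{An orthogonal basis for functions over a slice of the Boolean hypercube}, Electron. J. Combin. \textbf{23} (2016), P1.23.

\bibitem{Fr} J. Friedman, \emph{On the bit extraction problem}, Proc. 33rd FOCS (1992), 314--319.

\bibitem{GK} F. R. Gantmacher and M. G. Krein, \emph{Oscillation matrices and kernels and small vibrations of mechanical systems}, AMS Chelsea, 2002.

\bibitem{GH} D. Geiger and D. Heckerman, \emph{Separable and transitive graphoids}, Proc. 6th Conference on Uncertainty in Artificial Intelligence (1990).

\bibitem{LT} M. Ledoux and M. Talagrand, \emph{Probability in Banach spaces}, Springer, 1991.

\bibitem{Mo} D. Molitor, \emph{The generalized symmetric tequila problem: influence and independence in $n$-player games}, arXiv:1404.0038 (2014).

\bibitem{SS} E. Sober and M. Steel, \emph{Screening-off and causal incompleteness: a no-go theorem}, British J. Philos. Sci. \textbf{64} (2013), 513--550.

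\bibitem{Sr} M. K. Srinivasan, \emph{Symmetric chains, Gelfand--Tsetlin chains, and the Terwilliger algebra of the binary Hamming scheme}, J. Algebraic Combin. \textbf{34} (2011), 301--322.

\bibitem{ST} M. Steel and A. Taylor, \emph{The structure of symmetric $n$-player games when influence and independence collide}, arXiv:1306.4519 (2013).

\bibitem{Ta} M. Talagrand, \emph{Embedding subspaces of $L_1$ into $\ell_1^N$}, Proc. Amer. Math. Soc. \textbf{108} (1990), 363--369.

\bibitem{VZ} L. Vinet and A. Zhedanov, \emph{The Heun operator of Hahn type}, arXiv:1808.00153 (2018).

\end{thebibliography}

\end{document}
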